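# Lower Bounds for Private Federated Kernel k-Means with Few Rounds and Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the number of users needed by federated kernel $k$-means are proved in this paper. Each user holds one sample, and its messages are either purely locally differentially private or short. The best known private protocols with approximation ratio $1+\varepsilon$ use $k^{\tilde O(1/\varepsilon^2)}$ users. For any fixed number of rounds, small $\varepsilon$, sufficiently large $k$, and data in the unit ball of $\mathbb R^k$, the analysis shows: 1) clustering with excess cost $\varepsilon$ needs $k^{\tilde\Omega(1/\varepsilon)}$ users, even if $k/\varepsilon$ clusters are allowed; 2) estimating within $\varepsilon$ the cost of centers that are specified afterwards needs $k^{\tilde\Omega(1/\varepsilon^2)}$ users; 3) in one round, reaching cost $(1+\varepsilon)\mathrm{OPT}+k^{-2}$ needs $k^{\tilde\Omega(1/\varepsilon^2)}$ users. The last two exponents are optimal up to powers of $\log(1/\varepsilon)$. The bounds are proved for the linear kernel, and the two clustering bounds carry over to the Gaussian kernel in relative-error form. The main tool is a nested family of rare decoy samples, which lets the cloud server uncover only one layer of the cluster structure per round.

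## 1 Introduction

In federated kernel $k$-means, a cloud server clusters data that stay on users' devices. An iterative algorithm for this task was developed in (Anonymous, n.d.). Its privacy guarantee is that the server cannot invert the uploaded results by matrix operations, and differential privacy was left there for future study.

When the server is not trusted, the standard requirement is local differential privacy. Under this requirement, ratio $1+\varepsilon$ is known to be achievable only with an additive error that carries a factor $k^{\tilde O(1/\varepsilon^2)}$ (Chang et al., 2021; Chaturvedi et al., 2022). A population of that size is needed before the guarantee becomes useful. The exponent comes from discretizing a random projection, so it could be an artifact of the method. It could also be the price of using a single round. It is shown in this paper that the exponent is essentially optimal for one round, and that it remains at least $\varepsilon^{-1+o(1)}$ for every fixed number of rounds.

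Three issues have to be resolved: 1) how to hide clusters from all low-order statistics; 2) how to keep them hidden when later questions depend on earlier answers; 3) how to turn hidden statistics into a gap in the $k$-means cost.

For the first issue, a small fraction of decoy samples is added. A genuine sample is close to only a few plausible centers, while a decoy is close to very many. A slight bias in the decoys can therefore cancel the low-order statistics that would identify the true centers. The cancellation is exact.

For the second issue, decoys are nested. One round may teach the server how to recognize the outermost decoys. The samples that remain contain further decoys, which were themselves hidden until then. It is proved that $R$ rounds can be simulated from the first $R$ layers alone.

For the third issue, each sample receives an address with $q$ entries, each from an alphabet of size $\ell$. A center is described by $r=O(5^R\log q)$ entries, so $k$ is of order $\ell^r$. In contrast, any statistic that sees through a layer involves more than $q/2$ entries. The resulting exponent of $k$ is of order $q/r$. Missing the right center costs about $1/q$ per sample, and about $1/\sqrt{qr}$ when centers are constrained to have unit norm.

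The results are as follows, where $c>0$ is an absolute constant. They require the displayed exponent $\gamma$ to be at least 1, and $k$ to be sufficiently large in terms of $\varepsilon$ and $R$.

| Task in the unit ball of $\mathbb R^k$ | Rounds | More than $k^\gamma$ users are needed, with $\gamma=$ |
|---|---|---|
| Cost at most $\mathrm{OPT}+\varepsilon$ | $R$ | $c/(5^R\varepsilon\log(1/\varepsilon))$ |
| Cost estimation within $\varepsilon$ | $R$ | $c/(5^R\varepsilon\log(1/\varepsilon))^2$ |
| Cost at most $(1+\varepsilon)\mathrm{OPT}+k^{-2}$ | $1$ | $c/(\varepsilon\log(1/\varepsilon))^2$ |

The bounds hold for every privacy parameter up to $\gamma\ln k$. They also hold without privacy if each user uploads at most $\gamma\log k$ bits. No limit is placed on computation or on the server's broadcasts.

## 2 Related Work

### 2.1 Distributed Kernel k-Means

Communication efficient schemes have been built from coresets (Balcan et al., 2013; Cohen-Addad et al., 2026), distributed kernel PCA (Balcan et al., 2016), and random features (Anonymous, n.d.). Lower bounds on total communication appear in (Chen et al., 2016). These works allow a device to upload selected points or embeddings accurately. The present paper instead limits what each user reveals.

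### 2.2 Locally Private Clustering

Stemmer (2020) gave a constant-ratio algorithm and an $\Omega(\sqrt M)$ lower bound on the additive error in the total cost of $M$ users. Chang et al. (2021) and Chaturvedi et al. (2022) come within a factor $1+\varepsilon$ of any non-private solver in one round. Their additive error in dimension $d$ is $k^{\tilde O(1/\varepsilon^2)}\sqrt{dM}\,\mathrm{polylog}\,M$, and the protocol of Chang et al. is purely private. Dupré la Tour et al. (2024) unify these results, with exponent $O(\varepsilon^{-2}\log(1/\varepsilon))$. Chaturvedi et al. also bring the exponent close to 1 in four rounds, at the price of a large constant ratio. None of these works shows that the exponent must grow as $\varepsilon\to0$.

### 2.3 Lower Bound Techniques

Several ingredients have earlier sources.

- Private or short messages are related to statistical queries in (Kasiviswanathan et al., 2011; Steinhardt et al., 2016). The need for interaction in other problems is studied in (Joseph et al., 2019; Dagan & Feldman, 2020).
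- Matching moments by a small contamination is used in (Diakonikolas et al., 2017). Layers that are discovered one per round are used in (Balkanski & Singer, 2018).
- The use of Markov's polynomial inequality follows (Nisan & Szegedy, 1994; Bogdanov et al., 2016). The complex product in Appendix A is a device of (Salem & Zygmund, 1947).
- The masks are a variant of the pattern matrix method (Sherstov, 2011).

The closest work on the one-round bounds is that of Jayaram et al. (2026). They use the narrow DNF formulas of high approximate degree from (Sherstov, 2022) to prove near-optimal dimension bounds for embedding maximum inner products. That result concerns a single, non-adaptive embedding. The new elements here are the nested decoys, which withstand adaptive rounds, and the reductions to finding a clustering.

## 3 Preliminary

Logarithms are to base 2, and $\mu(f)$ denotes the mean of $f$ under a distribution $\mu$. For a kernel with feature map $\phi$, the cost of a labeling rule $h$ with values in $[K]$ and the cost of a set $C$ of centers are

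$$\mathrm{cost}_\mu(h)=\min_{c_1,\dots,c_K}\mathbb E_\mu\|\phi(x)-c_{h(x)}\|^2,\qquad \mathrm{cost}_\mu(C)=\mathbb E_\mu\min_{c\in C}\|\phi(x)-c\|^2 .$$

The optimal cost with $k$ clusters is denoted as OPT. A protocol only has to output a labeling rule. Since centers define a rule of no greater cost, the lower bounds also apply when centers are output. Unless stated otherwise, $\phi(x)=x$.

There are $M$ users with independent samples from $\mu$. In each of $R$ rounds, every user sends a discrete message $s$ with some probability $Q(s\mid x,H)$. Here $x$ is its sample, and the history $H$ consists of the public randomness and all messages of earlier rounds. The channel $Q$ may depend on the user and the round. The server's output is a function of the final history, called the transcript.

**Definition 1.** A protocol is *$B$-limited* if there are reference distributions $Q_0(\cdot\mid H)$, one for each user, round and history, such that each user's running product

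$$\Lambda(x)=\prod_{\text{rounds so far}}\frac{Q(s\mid x,H)}{Q_0(s\mid H)}$$

is always at most $2^B$.

A protocol is $\rho$-locally differentially private if changing a user's sample changes the probability of its message sequence by a factor at most $e^\rho$. Such a protocol is $B$-limited with $2^B=e^\rho$: take $Q_0$ to be the behavior on a fixed sample. A protocol whose messages have prescribed lengths totaling $B$ bits per user is also $B$-limited: take $Q_0$ uniform.

## 4 Hard Instances for Federated Kernel k-Means

A random pattern with $J+1$ layers is constructed in Section 4.1. It is turned into a data sample in Section 4.2. Throughout, the integers $q,J\ge1$ and the exponent $\gamma$ satisfy

$$q\ge10^4,\qquad 1\le\gamma\le\frac{q}{40\cdot5^{J+1}\log q}.\tag{1}$$

### 4.1 Nested Decoys

Let $\Gamma$ be a finite set and $\pi$ a distribution on $\Gamma^n$. Its *spreading* $\mathrm{sp}(\pi)$ is a distribution on strings with $n$ blocks of length $L$. To sample it, draw $y\sim\pi$, write each $y_b$ at an independent uniform position of block $b$, and write a blank $\perp$ everywhere else.

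**Lemma 1.** *Let $D\ge1$ be an integer, $0<\delta<1$, and $L\ge(64nD^4|\Gamma|/\delta)^2$. There is a distribution $\mathrm{dec}(\pi)$ on $(\Gamma\cup\{\perp\})^{nL}$ such that the mixture*

$$\frac{\mathrm{sp}(\pi)+\delta\,\mathrm{dec}(\pi)}{1+\delta}$$

*has the following property. On any set of at most $D$ positions, given which of them are blank, the other symbols are independent and uniform in $\Gamma$.*

The proof is given in Appendix A. The lemma is applied with $D=q$ and $\delta=q^{-3}$. Starting from $N_{J+1}=1$, define for decreasing $j$

$$G_j=\mathbb Z_{q^2N_j+1},\qquad L_j=(64N_{j+1}q^7|G_{j+1}|)^2,\qquad N_j=N_{j+1}L_j .$$

Algorithm 1 returns a string of $N_j$ entries from $G_j\times\dots\times G_{J+1}$. The component in $G_i$ is called layer $i$.

---

**Algorithm 1** Pattern$(j)$

1. If $j=J+1$, return the single entry $0$. Otherwise, arrange $N_j$ empty positions in $N_{j+1}$ blocks of length $L_j$.
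2. With probability $1/(1+\delta)$, take a *genuine step*. Draw $y$ from Pattern$(j+1)$, and write each $(0,y_b)$ at an independent uniform position of block $b$.
3. Otherwise, take a *decoy step*. Let $\pi$ be the law of layer $j+1$ of Pattern$(j+1)$, and draw a string from $\mathrm{dec}(\pi)$. Replace each non-blank symbol $v$ by $(0,v)$, followed by independent uniform deeper layers. Leave the blank positions empty.
4. Fill each empty position with an independent uniform element whose layer $j$ is nonzero. Return the string.

---

Let $G=G_1\times\dots\times G_{J+1}$ and $N=N_1$, and let $\nu$ be the law of $z=\mathrm{Pattern}(1)\in G^N$. Superscripts select layers and subscripts select positions. Let $\nu_j$ be obtained from $\nu$ by replacing all layers beyond $j$ with fresh uniform values. A run is *genuine* if it takes no decoy step, and $\nu^*$ is the law of $z$ given a genuine run.

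**Lemma 2.**

*(a) $N\le q^{5^{J+1}-5}$.*

*(b) For $j\le J$ and any set $A$ of at most $q$ positions, $(z^{<j},z_A^{\ge j})$ has the same law under $\nu$, $\nu_J$ and $\nu_j$.*

*(c) A run is genuine with probability at least $1-q^{-2}$. In a genuine run, exactly one position $i$ has $z_i^{\le J}=0$, and this position has $z_i=0$. Moreover, for every $i$ and every $v\neq0$,*

$$\nu^*(z_i=0)=\frac1N,\qquad \nu^*(z_i=v)\le\frac1{q^2N}.$$

Note that in (b) the earlier layers are revealed at all positions. This is what makes adaptive rounds tractable. The proof is given in Appendix B.

### 4.2 Masked Embedding

Let $r=\lceil\log N\rceil+1$, so that $2\le r\le5^{J+1}\log q\le q/40$. Fix distinct $r$-subsets $T_1,\dots,T_N$ of $[q]$ such that

$$\text{every set of at most }q/2\text{ elements contains at most }q\text{ of the }T_i.\tag{2}$$

A random choice of distinct subsets violates (2) with probability at most $2^q(N2^{-r})^{q+1}\le1/2$, so such a family exists.

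For an integer $\ell$, draw independent uniform *masks* $m(i,b)\in G$ for all $i\in[N]$ and $b\in[\ell]^{T_i}$. Their $j$-th layers are collectively denoted as $m^j$. For an address $a\in[\ell]^q$, put $m(a)=(m(i,a_{T_i}))_{i\le N}$.

To generate a sample, draw $a$ uniformly and $z\sim\nu$ independently, and set

$$w=z+m(a),\qquad x=\frac1{\sqrt q}\sum_{p=1}^q e_{(w,p,a_p)}\in\mathbb R^d,\qquad d=|G|^Nq\ell .$$

The law of this unit vector, given the masks, is denoted as $\mu$. Using $\nu_j$ or $\nu^*$ in place of $\nu$ gives $\mu_j$ or $\mu^*$. The distribution $\mu_j$ depends only on $m^1,\dots,m^j$.

A *term* is a triple $t=(w,T,b)$ with $w\in G^N$, $T\subset[q]$, $|T|=r$ and $b\in[\ell]^T$. Its vector is $\mathbf 1_t=\sum_{p\in T}e_{(w,p,b_p)}$. A sample *matches* $t$ if it has the same $w$ and $a_T=b$. The term is *planted* if $T=T_i$ and $w_i=m(i,b)$ for some $i$. Thus a sample matches a planted term exactly when some $z_i$ is zero. The number of planted terms is

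$$k_*=N|G|^{N-1}\ell^r .$$

Given $k$, choose the largest $\ell$ with $k_*\le k-2$. In the analysis of this instance, asymptotic notation refers to $k\to\infty$ with $q$ and $J$ fixed. For large $k$,

$$d\le k_*,\qquad k\le2k_*,\qquad k^\gamma\le\ell^{2r\gamma}\le\ell^{q/20}.\tag{3}$$

## 5 Theoretical Analysis

The information available to the server is analyzed in Section 5.1. The three lower bounds are stated in Sections 5.2 to 5.4, and their consequences in Section 5.5. In the statements, $c>0$ is a small absolute constant, $0<\varepsilon<1/2$, and $k$ is sufficiently large in terms of $\varepsilon$ and $R$.

### 5.1 Simulation Analysis for Limited Protocols

**Theorem 1.** *Assume (1). Consider a $B$-limited protocol with $R\le J$ rounds and $M,2^B\le k^\gamma$. There is a simulated transcript whose law depends on the masks only through $m^1,\dots,m^R$, such that its total variation distance from the real transcript has expectation $o(1)$ over the masks. This holds both for data from $\mu$ and for data from $\mu_J$.*

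The proof is provided in Appendix C.

### 5.2 Lower Bound for Clustering in Several Rounds

**Theorem 2.** *Let $\gamma=c/(5^R\varepsilon\log(1/\varepsilon))\ge1$. Suppose that, for every distribution on the unit ball of $\mathbb R^k$, a $B$-limited $R$-round protocol outputs with probability at least $2/3$ a rule with at most $k/\varepsilon$ labels and cost at most $\mathrm{OPT}+\varepsilon$. Then $\max\{M,2^B\}>k^\gamma$.*

The exponent is $\varepsilon^{-1+o(1)}$ whenever $R=o(\log(1/\varepsilon))$. Without a limit on the messages, $\mathrm{poly}(k/\varepsilon)$ users suffice by uniform convergence. The proof is given in Appendix D.

### 5.3 Lower Bound for Cost Estimation

In *cost estimation*, a set $C$ of at most $k$ centers in the unit ball is fixed in advance, but it is shown to the server only after the last round. The server must then estimate $\mathrm{cost}_\mu(C)$. Any protocol that releases a coreset can be used for this task.

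**Theorem 3.** *Let $\gamma=c/(5^R\varepsilon\log(1/\varepsilon))^2\ge1$. Suppose that, for every distribution on the unit ball of $\mathbb R^k$ and every such $C$, a $B$-limited $R$-round protocol estimates the cost within $\varepsilon$ with probability at least $2/3$. Then $\max\{M,2^B\}>k^\gamma$.*

The standard private protocol projects to $O(\varepsilon^{-2}\log(k/\varepsilon))$ random dimensions, rounds to an $\varepsilon$-net, and estimates a histogram by randomized response. For $k\ge1/\varepsilon$ it uses one round and $k^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ users. By Theorem 3, no fixed number of rounds improves this exponent by more than a factor $O(\log^3(1/\varepsilon))$. The proof is given in Appendix E.

### 5.4 Lower Bound for One-Shot Clustering

**Theorem 4.** *Let $\gamma=c/(\varepsilon\log(1/\varepsilon))^2\ge1$. Suppose that, for every distribution on the unit ball of $\mathbb R^k$, a $B$-limited one-round protocol outputs with probability at least $2/3$ a rule with $k$ labels and cost at most $(1+\varepsilon)\mathrm{OPT}+k^{-2}$. Then $\max\{M,2^B\}>k^\gamma$.*

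In the proof, given in Appendix F, heavy points pin down all centers but one. The placement of the last center then reveals the answer to a cost estimation problem.

### 5.5 Consequences for Gaussian Kernels and Private k-Means

**Corollary 1.** *Theorems 2 and 4 hold for the Gaussian kernel of any fixed bandwidth, over all distributions on $\mathbb R^k$, with the cost guarantee replaced by $(1+\varepsilon/4)\mathrm{OPT}+k^{-3}$.*

The next statement uses the formulation of the private clustering literature.

**Corollary 2.** *Fix $R$, $\rho$ and $p$. Suppose that for each $\varepsilon$ there is an $R$-round $\rho$-locally differentially private algorithm with the following guarantee. For all $k,d,M$ and any $M$ points in the unit ball of $\mathbb R^d$, with probability at least $3/4$ it returns $k$ centers whose total cost is at most $1+\varepsilon$ times the optimum plus*

$$f(\varepsilon)\,k^{\alpha(\varepsilon)}(d\log M)^p\sqrt M .$$

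*Then, whatever the function $f$ is, $\alpha(\varepsilon)=\Omega(1/(\varepsilon\log(1/\varepsilon)))$ as $\varepsilon\to0$. If $R=1$, then $\alpha(\varepsilon)=\Omega(1/(\varepsilon\log(1/\varepsilon))^2)$.*

Together with the protocol of Chang et al. (2021), run with an exact solver, this shows that the optimal one-round exponent is $\varepsilon^{-2+o(1)}$. Both corollaries are proved in Appendix G.

## 6 Conclusion

In this paper, the number of users needed by federated kernel $k$-means was bounded from below, for one sample per user and purely private or short messages. For large $k$, the exponent of $k$ was determined up to logarithmic factors for one-round clustering, and for cost estimation in any fixed number of rounds. For clustering in any fixed number of rounds, it was shown to be at least $\varepsilon^{-1+o(1)}$.

Three questions remain open: 1) where the clustering exponent lies between $\varepsilon^{-1+o(1)}$ and $\varepsilon^{-2+o(1)}$ for two or more rounds; 2) what happens beyond about $\log(1/\varepsilon)$ rounds, where the theorems give no bound; 3) what happens for moderate $k$, since the construction needs $k$ at least exponential in a power of $1/\varepsilon$ that grows with $R$.

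## References

Anonymous. A communication efficient federated kernel k-means. Manuscript under double-blind review, n.d.

M.-F. Balcan, S. Ehrlich, and Y. Liang. Distributed k-means and k-median clustering on general topologies. In *NeurIPS*, 2013.

M.-F. Balcan, Y. Liang, L. Song, D. Woodruff, and B. Xie. Communication efficient distributed kernel principal component analysis. In *KDD*, 2016.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi. Locally private k-means in one round. In *ICML*, 2021.

A. Chaturvedi, M. Jones, and H. L. Nguyễn. Locally private k-means clustering with constant multiplicative approximation and near-optimal additive error. In *AAAI*, 2022.

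J. Chen, H. Sun, D. Woodruff, and Q. Zhang. Communication-optimal distributed clustering. In *NeurIPS*, 2016.

V. Cohen-Addad, L. Wang, D. Woodruff, and S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

M. Dupré la Tour, M. Henzinger, and D. Saulpic. Making old things new: A unified algorithm for differentially private clustering. In *ICML*, 2024.

R. Jayaram, H. Lin, V. Mirrokni, and D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

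S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33, 1947.

A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

A. Sherstov. The approximate degree of DNF and CNF formulas. In *STOC*, 2022.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016.

U. Stemmer. Locally private k-means clustering. In *SODA*, 2020.

## A Proof of Lemma 1

Write $\equiv$ between two signed measures on strings if they have the same marginal on every set of at most $D$ positions. This relation is preserved by linear combinations and by products over blocks. Call a distribution *neutral* if, given its set of blanks, the other symbols are independent and uniform. Mixtures and marginals of neutral distributions are neutral.

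**Two interpolation measures.** Markov's inequality states that a real polynomial $P$ of degree at most $D$ satisfies $\sup_I|P'|\le(2D^2/|I|)\sup_I|P|$ on any interval $I$. With $\theta_0=1/(4D^2)$, it gives

$$\sup_{[0,1]}|P|\le\sup_{[\theta_0,1]}|P|+\tfrac12\sup_{[0,1]}|P|,\qquad |P'(0)|\le D^2\sup_{[-1,1]}|P| .$$

By the Hahn–Banach and Riesz representation theorems, there are real signed measures $\lambda$ on $[\theta_0,1]$ and $\omega$ on $[-1,1]$ such that, for all these $P$,

$$\int P\,d\lambda=P(0),\quad\|\lambda\|\le2,\qquad\int P\,d\omega=P'(0),\quad\|\omega\|\le D^2 .$$

**Passing to dense strings.** Let $u_\theta$ be the law of a symbol that is blank with probability $1-\theta$ and otherwise uniform. Let $\mathrm{sp}_\theta(\pi)$ be defined like $\mathrm{sp}(\pi)$, except that the unused positions are filled independently from $u_\theta$. Its marginals on at most $D$ positions are polynomials in $\theta$ of degree at most $D$. Hence

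$$\mathrm{sp}(\pi)\equiv\int\mathrm{sp}_\theta(\pi)\,d\lambda(\theta).\tag{4}$$

**Flattening the density.** Fix $\theta\ge\theta_0$. A block into which the symbol $v$ is written has density, with respect to $u_\theta^{\otimes L}$,

$$1+\frac1L\sum_{i=1}^L\psi(z_i),\qquad\psi(z_i)=\frac{|\Gamma|}{\theta}\mathbf 1[z_i=v]-1 .$$

The function $\psi$ has mean zero under $u_\theta$, and $|\psi|\le4D^2|\Gamma|$. Put $\sigma=1/(4D^2|\Gamma|\sqrt L)$ and

$$F_v(z)=\frac1{L\sigma}\,\mathrm{Im}\int\prod_{i=1}^L\bigl(1+\sqrt{-1}\,s\sigma\psi(z_i)\bigr)\,d\omega(s).$$

Expand the product. By the choice of $\omega$, the terms of degree $0$ and of degrees $2,\dots,D$ vanish, and the terms of degree 1 sum to $\frac1L\sum_i\psi(z_i)$. Every remaining term has mean-zero factors at more than $D$ positions, so it contributes nothing to a marginal on $D$ positions. Thus the law of the block is $\equiv(1+F_v)u_\theta^{\otimes L}$.

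The product has modulus at most $(1+1/L)^{L/2}\le2$. Therefore

$$|F_v|\le\frac{8D^4|\Gamma|}{\sqrt L}\le\frac\delta{8n}.$$

Multiplying over the blocks and averaging over $y\sim\pi$ gives

$$\mathrm{sp}_\theta(\pi)\equiv(1+g_\theta)u_\theta^{\otimes nL},\qquad|g_\theta|\le e^{\delta/8}-1\le\delta/4 .\tag{5}$$

**The decoy distribution.** Let $\pi_0$ be uniform on $\Gamma^n$, and let $g^0_\theta$ be its function in (5). By (4) and (5),

$$\mathrm{sp}(\pi)-\mathrm{sp}(\pi_0)\equiv\Delta:=\int(g_\theta-g_\theta^0)\,u_\theta^{\otimes nL}\,d\lambda(\theta).$$

The distribution $\beta=\|\lambda\|^{-1}\int u_\theta^{\otimes nL}\,d|\lambda|$ is neutral. The measure $\Delta$ has total mass zero, and $|\Delta|\le\delta\beta$ pointwise. Hence $\mathrm{dec}(\pi)=\beta-\Delta/\delta$ is a probability distribution. It satisfies

$$\mathrm{sp}(\pi)+\delta\,\mathrm{dec}(\pi)\equiv\mathrm{sp}(\pi_0)+\delta\beta ,$$

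and the right side is neutral after normalization. ∎

## B Proof of Lemma 2

**(a)** Since $|G_{j+1}|\le2q^2N_{j+1}$, we have $N_j\le2^{14}q^{18}N_{j+1}^5\le q^{20}N_{j+1}^5$. Thus $\log_qN_j+5\le5(\log_qN_{j+1}+5)$, and the claim follows from $N_{J+1}=1$.

**(b)** The following statement about Pattern$(j)$ is proved by downward induction on $j$:

> For $j\le i\le J$ and $|A|\le q$, the layers $z_A^{>i}$ are uniform and independent of $(z^{<i},z_A^i)$.

It is empty for $j=J+1$. For the inductive step, first let $i>j$, and condition on the type of the step and on $z^j$.

- After a decoy step, all layers beyond $j+1$ are fresh uniform values, so the statement holds.
- After a genuine step, the later layers at the chosen positions form a copy of Pattern$(j+1)$. The later layers at the other positions are fresh uniform values. Since $A$ contains at most $q$ chosen positions, the statement follows from the induction hypothesis.

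Now let $i=j$. By the case $i=j+1$, which is vacuous if $j=J$, the layers $z_A^{>j+1}$ are uniform and independent of $(z_A^j,z_A^{j+1})$. It remains to show that $z_A^{j+1}$ is uniform and independent of $z_A^j$.

Regard a position with nonzero layer $j$ as blank, and read layer $j+1$ at the other positions. The resulting string has the mixture law of Lemma 1. Its non-blank symbols in $A$ are therefore independent and uniform, given the blanks in $A$. At the blanks, step 4 draws layers $j$ and $j+1$ independently, with layer $j+1$ uniform. This completes the induction.

Applied to Pattern$(1)$, the statement shows that refreshing any layers beyond $j$ leaves the law of $(z^{<j},z_A^{\ge j})$ unchanged. This is (b).

**(c)** A decoy step occurs with probability at most $J\delta\le q^{-2}$. In a genuine run, exactly $N_j$ positions have $z_i^{<j}=0$, and each position is among them with probability $N_j/N$. For $j=J+1$ there is one such position, and its last layer is zero by step 1.

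Let $v\ne0$ have its first nonzero component in layer $j$. If $j=J+1$, then $\nu^*(z_i=v)=0$. Otherwise, step 4 gives

$$\nu^*(z_i=v)\le\frac{N_j}N\cdot\frac1{|G_j|-1}=\frac1{q^2N}.\qquad∎$$

## C Proof of Theorem 1

Put $\tau=2^{1+q/2}\ell^{-q/4}$. The first lemma treats a single statistic.

**Lemma 3.** *Fix $j\le J$, the masks $m^{<j}$, and a function $f$ with $|f|\le1$. Over the remaining masks, $\mathbb E|\mu(f)-\mu_j(f)|\le\tau$. The same holds with $\mu_J$ in place of $\mu$.*

*Proof.* View $f$ as a function of $(w,a)$. Then $\mu(f)-\mu_j(f)=\mathbb E_a\Phi_a$, where

$$\Phi_a=\sum_z(\nu(z)-\nu_j(z))\,f(z+m(a),a),\qquad|\Phi_a|\le2 .$$

Let $A\subset[N]$ have size at most $q$, and average over the entries of $m^{\ge j}(a)$ outside $A$. After this averaging, $f(z+m(a),a)$ depends on $z$ only through $(z^{<j},z_A^{\ge j})$. By Lemma 2(b), $\Phi_a$ has conditional mean zero given the entries in $A$.

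Suppose that $a$ and $a'$ agree in at most $q/2$ places. By (2), they share at most $q$ mask entries. Given the shared entries, $\Phi_a$ and $\Phi_{a'}$ are independent with mean zero. Two independent addresses agree in more than $q/2$ places with probability at most $2^q\ell^{-q/2}$. Hence

$$\mathbb E(\mathbb E_a\Phi_a)^2\le4\cdot2^q\ell^{-q/2}=\tau^2 .$$

The argument for $\mu_J$ is the same. ∎

The second lemma treats a whole protocol. It is stated generally because it is used again in Appendix F.

**Lemma 4.** *Let $Y_1,\dots,Y_{R+1}$ be independent random variables. Let $P$ be a distribution determined by all of them, and let $P_j$ be a distribution determined by $Y_{\le j}$. Suppose that for all $j\le R$, all values of $Y_{<j}$, and all $|f|\le1$,*

$$\mathbb E\bigl[\,|P(f)-P_j(f)|\;\big|\;Y_{<j}\bigr]\le\tau .$$

*Then every $B$-limited $R$-round protocol has a simulated transcript, defined from $P_1,\dots,P_R$ alone, whose expected total variation distance from the transcript under $P$ is at most $2MR\sqrt{2^B\tau}$. For $R=1$, the simulated transcript is the transcript under $P_1$.*

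*Proof.* Consider round $j$ with history $H$. For a given user, let $\Lambda$ be its running product before this round. Let $\Lambda_s$ be its running product after sending $s$. Given $H$, the users' samples are independent, and this user's sample has density proportional to $\Lambda$ with respect to $P$. Its real message therefore has law

$$s\mapsto Q_0(s\mid H)\,\frac{P(\Lambda_s)}{P(\Lambda)} .$$

In the simulation, the messages of round $j$ are drawn independently by this formula with $P_j$ in place of $P$. If $P_j(\Lambda)=0$, the message is drawn from $Q_0$. The simulated history before round $j$ is then independent of $Y_{\ge j}$, given $Y_{<j}$.

Define

$$E(H)=\sum_sQ_0(s\mid H)\,|P(\Lambda_s)-P_j(\Lambda_s)| .$$

Two nonnegative vectors at $\ell_1$ distance $E(H)$, the first of mass $P(\Lambda)$, have normalizations within total variation distance $E(H)/P(\Lambda)$. Hence, for any $\xi>0$, the distance between the two message laws is at most

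$$\mathbf 1[P(\Lambda)<\xi]+E(H)/\xi .\tag{6}$$

Under the real process, $1/P(\Lambda)$ starts at 1. By the formula for the message law, its expectation does not increase from one round to the next. Thus the first term of (6) has real expectation at most $\xi$.

Under the simulated process, the hypothesis applies to $f=2^{-B}\Lambda_s$. Thus the second term of (6) has simulated expectation at most $2^B\tau/\xi$.

Couple the two processes optimally, round by round. The law of the common history, on the event that they still agree, is dominated by both the real and the simulated law. Summing (6) over users and rounds bounds the probability of disagreement by $MR(\xi+2^B\tau/\xi)$. Take $\xi=\sqrt{2^B\tau}$. ∎

Apply Lemma 4 with $Y_j=m^j$ and $P_j=\mu_j$ for $j\le R$, with $Y_{R+1}=m^{>R}$, and with $P=\mu$ or $P=\mu_J$. Lemma 3 supplies the hypothesis, and the simulation is the same in both cases. By (3), the distance is

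$$O(\ell^{\,q/20+q/40-q/8})=o(1).\qquad∎$$

## D Proof of Theorem 2

Take $q=\lfloor1/(4\varepsilon)\rfloor$ and $J=R+1$. Condition (1) holds if $c$ is small enough. The number of labels satisfies $K\le k/\varepsilon\le10qk_*$. Two lemmas are used, in which a term is identified with the event of matching it.

**Lemma 5.** *With probability $1-o(1)$ over the masks, every planted term has $\mu^*(t)\le2/k_*$, and every other term has $\mu^*(t)\le2/(q^2k_*)$.*

*Proof.* For $t=(w,T,b)$,

$$\ell^r\mu^*(t)=\mathbb E_{a:\,a_T=b}\;\nu^*(w-m(a)).$$

If $T=T_i$, condition on $m(i,b)$. The expectation of $\mu^*(t)$ over the other masks is $(N/k_*)\,\nu^*(z_i=w_i-m(i,b))$. By Lemma 2(c), this equals $1/k_*$ for a planted term and is at most $1/(q^2k_*)$ otherwise. If $T$ is none of the $T_i$, the expectation is $N/(|G|k_*)\le1/(q^2k_*)$, since $|G|>q^2N$.

For each $T_{i'}\ne T$, put $s=|T_{i'}\setminus T|\ge1$. The displayed average depends on $\ell^s$ entries $m(i',\cdot)$, and each of them changes it by at most $\ell^{-s}$. The squares of all these changes sum to at most $N/\ell$.

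The deviation $\ell^r/(q^2k_*)$ does not depend on $\ell$. By McDiarmid's inequality, the average exceeds its mean by this amount with probability $e^{-\Omega(\ell)}$. A union bound over the $O(\ell^r)$ terms finishes the proof. ∎

**Lemma 6.** *Every set $C$ of at most $K$ centers in the unit ball determines a set $\mathcal T(C)$ of at most $K$ terms, without reference to the masks, such that*

$$q\,(1-\mathrm{cost}_\mu(C))\le r-\frac12+\frac12\,\mu\Bigl(\bigcup_{t\in\mathcal T(C)}t\Bigr)+\frac2q+o(1).$$

*Proof.* For a center $c$, put $\hat c=\sqrt q\,c$. Distinct term vectors are at distance at least $\sqrt2$, so at most one term satisfies $\|\hat c-\mathbf 1_t\|^2<1/2$. Put this term, if it exists, in $\mathcal T(C)$.

Call a coordinate *large* for $c$ if the entry of $\hat c$ there is at least $q^{-2}$. Since $\|\hat c\|^2\le q$, there are at most $q^5$ large coordinates. The address is uniform. Hence the probability that the support of $x$ contains $r+1$ large coordinates of some center is at most

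$$Kq^{5(r+1)}\ell^{-(r+1)}=O(1/\ell).$$

These samples contribute $o(1)$ to the bound.

For any other $x$ and any $c\in C$, let $I$ be the set of large coordinates in the support of $x$, so $|I|\le r$. Then

$$q(1-\|x-c\|^2)\le2\langle\mathbf 1_I,\hat c\rangle-\|\hat c\|^2+\frac2q=|I|-\|\hat c-\mathbf 1_I\|^2+\frac2q .$$

This is always at most $r+2/q$. It exceeds $r-1/2+2/q$ only if $|I|=r$ and $\|\hat c-\mathbf 1_I\|^2<1/2$. In that case $x$ matches a term of $\mathcal T(C)$. ∎

Now suppose that $M,2^B\le k^\gamma$. Let $h$ be the server's output on the simulated transcript of Theorem 1. Let $\bar C=(\bar c_l)$ be the centroids of $h$ under $\mu_J$, with $\bar c_l=0$ for an empty cluster. Then $\bar C$ is independent of $m^{J+1}$.

**The centroids represent the rule.** For centers in the unit ball,

$$\mathbb E_\mu\|x-c_{h(x)}\|^2=1+\sum_{l=1}^K\Bigl(\|c_l\|^2\mu(h=l)-2\langle c_l,\mu(x\mathbf 1_{h=l})\rangle\Bigr).$$

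This involves $K(d+1)$ bounded statistics. Given $m^{<J}$, the rule $h$ is independent of $m^{\ge J}$, so Lemma 3 applies to each of them with $j=J$. Let $Z$ be the largest change in the expression, over all such centers, when $\mu$ is replaced by $\mu_J$. Then

$$\mathbb EZ\le K(2d+1)\tau=O(\ell^{\,r+1-q/4})=o(1).$$

Moreover,

$$\mathrm{cost}_\mu(h)\ge\mathbb E_{\mu_J}\|x-\bar c_{h(x)}\|^2-Z\ge\mathrm{cost}_\mu(\bar C)-2Z.\tag{7}$$

**The centroids miss the planted terms.** Condition on $m^{\le J}$ and $\bar C$. Each term of $\mathcal T(\bar C)$ is planted with probability at most $1/|G_{J+1}|\le q^{-2}$. Separating non-genuine samples, planted terms and other terms, Lemmas 2(c) and 5 give

$$\mathbb E\,\mu\Bigl(\bigcup_{t\in\mathcal T(\bar C)}t\Bigr)\le\frac1{q^2}+\frac K{q^2}\cdot\frac2{k_*}+K\cdot\frac2{q^2k_*}+o(1)\le\frac{41}q .$$

Since $q\ge10^4$, this mass is at most $0.1$ with probability at least $0.95$. By Lemma 6 and (7), with probability at least $0.9$,

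$$q(1-\mathrm{cost}_\mu(h))\le r-0.44 .$$

**The optimum is smaller.** Use the $k_*\le k$ centers $\mathbf 1_t/\sqrt q$ with $t$ planted. A genuine sample pays $1-r/q$, and any sample pays at most $1+r/q$. Hence

$$q(1-\mathrm{OPT})\ge r-2rq^{-2}\ge r-0.01 .$$

Thus $\mathrm{cost}_\mu(h)\ge\mathrm{OPT}+0.43/q>\mathrm{OPT}+\varepsilon$ with probability at least $0.9$. By Theorem 1, the real protocol fails with probability at least $0.9-o(1)$, averaged over the masks. Some fixed choice of masks contradicts the assumed guarantee. ∎

## E Proof of Theorem 3

Take

$$J=R,\qquad\bar r=2\cdot5^{R+1}\log(1/\varepsilon),\qquad q=\lfloor1/(100\varepsilon^2\bar r)\rfloor .$$

Then $5^{J+1}\log q\le\bar r$, and (1) holds if $c$ is small enough. Put $\eta=1/\sqrt{qr}$, so that $\eta\ge10\varepsilon$.

Let $C$ consist of the unit vectors $\mathbf 1_t/\sqrt r$ with $t$ planted. A sample that matches a planted term has squared distance $2-2r\eta$ from $C$. Any other sample has squared distance between $2-2(r-1)\eta$ and $2$.

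Under $\mu$, a match has probability at least $1-q^{-2}$. Under $\mu_J$, the last layer is uniform, so by Lemma 2(c) a match has probability at most $2q^{-2}$. Therefore, for all masks,

$$\mathrm{cost}_\mu(C)\le2-(2r-0.1)\eta,\qquad\mathrm{cost}_{\mu_J}(C)\ge2-(2r-1.9)\eta .\tag{8}$$

These costs differ by at least $18\varepsilon$.

Suppose that $M,2^B\le k^\gamma$. By Theorem 1, there are masks for which the transcripts under $\mu$ and $\mu_J$ are at total variation distance $o(1)$. Fix them, and give the server the same set $C$ in both cases. Its estimate cannot be within $\varepsilon$ of the cost with probability $2/3$ in both. ∎

## F Proof of Theorem 4

Use the parameters and the set $C$ of Appendix E with $R=J=1$. Put $\theta=1-(2r-1)\eta$. Since $r\eta=\sqrt{r/q}<0.16$, we have $0<\theta<1$. Equation (8) becomes

$$\mathrm{cost}_\mu(C)\le1+\theta-0.9\eta,\qquad\mathrm{cost}_{\mu_1}(C)\ge1+\theta+0.9\eta .\tag{9}$$

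**The two instances.** For $\mu'\in\{\mu,\mu_1\}$, form a weighted instance from the following points, with $W=q^4$.

1. The *probes* are distributed as $\mu'$ and have total weight 1.
2. The $k-2$ *anchors* have weight $W$ each. They are the points of $C$ and $k-2-k_*$ basis vectors in new directions.
3. For one more new unit direction $e$, the point $o=10e$ has weight $W$, and $o'=(10+\sqrt\theta)e$ has weight 1.

The dimension is at most $k$ by (3). The added anchors are no closer to any probe than $C$ is. Place $k-1$ centers at the anchors and at $o$, and the last one at the origin or at $o'$. This shows

$$\mathrm{OPT}\le\min\{1+\theta,\ \mathrm{cost}_{\mu'}(C)\}\le2 .\tag{10}$$

**A good rule identifies the instance.** Let $h$ have $k$ labels and weighted cost at most 3. Each point of weight $W$ lies within $\zeta=\sqrt{3/W}$ of its centroid. These points are at mutual distance at least $\sqrt{2/r}>2\zeta$, so they occupy $k-1$ different clusters. One free cluster remains.

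*Case 1: $h(o')=h(o)$.* The point $o'$ pays at least $\theta-2\zeta$. A probe is at distance at least $\sqrt{2-0.32}$ from every heavy point, so it pays at least 1 in their clusters. In the free cluster it pays at least $1-\langle x,v\rangle^2$, where $v$ is a unit vector whose span contains the free centroid.

By Cauchy–Schwarz, $\langle x,v\rangle^2$ is at most the sum of the squared entries of $v$ on the support of $x$. Each coordinate is in that support with probability at most $1/\ell$. Hence the total cost is at least $1+\theta-2\zeta-1/\ell$.

*Case 2: $h(o')\ne h(o)$.* The centroid of the cluster of $o'$ is within $\sqrt3$ of $o'$, so it has norm above 8. This cluster is therefore the free one. Both its centroid and that of the cluster of $o$ are farther from every probe than the anchors' centroids are. A probe pays at least

$$(\mathrm{dist}(x,C)-\zeta)^2\ge\mathrm{dist}(x,C)^2-3\zeta .$$

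Hence the total cost is at least $\mathrm{cost}_{\mu'}(C)-3\zeta$.

Since $\eta\ge1/q$, we have $3\zeta+1/\ell\le0.1\eta$ for large $k$. By (9) and (10), a rule of cost below $\mathrm{OPT}+0.8\eta$ must separate $o$ from $o'$ when $\mu'=\mu$. It must join them when $\mu'=\mu_1$.

Now divide all points by 11, and divide the weights by their sum, which is at most $kW$. This gives two distributions $P$ and $P_1$ on the unit ball. In the original units, the assumed guarantee permits excess cost at most

$$2\varepsilon+121W/k\le0.2\eta+o(1).$$

Thus testing whether $h(o)=h(o')$ distinguishes $P$ from $P_1$, with success probability at least $2/3$ in each case.

**The protocol cannot identify the instance.** The anchors, $o$ and $o'$ cancel in $P-P_1$. By Lemma 3 with $j=1$, every fixed $f$ with $|f|\le1$ satisfies $\mathbb E|P(f)-P_1(f)|\le\tau$. Apply Lemma 4 with $R=1$, with $Y_1$ consisting of all the masks, and with $Y_2$ constant. If $M,2^B\le k^\gamma$, the two transcripts are at total variation distance $o(1)$ for some masks. This is a contradiction. ∎

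## G Proofs of Corollaries 1 and 2

**Corollary 1.** After a change of units, the kernel is $\exp(-\|x-y\|^2/2)$. Scale a distribution on the unit ball by $s$, where $s^2=\varepsilon/4$. For $x,y$ in the unit ball,

$$(1-s^2)s^2\|x-y\|^2\le\|\phi(sx)-\phi(sy)\|^2=2\bigl(1-e^{-s^2\|x-y\|^2/2}\bigr)\le s^2\|x-y\|^2 .$$

The cost of a rule is a nonnegative combination of pairwise squared distances, with coefficients that do not depend on the kernel. The same inequalities therefore hold for costs. Consequently, the Gaussian guarantee implies linear cost at most

$$\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\mathrm{OPT}+\frac8{\varepsilon k^3}\le(1+0.6\varepsilon)\mathrm{OPT}+k^{-2}$$

for large $k$, where OPT is now the linear optimum. Since $\mathrm{OPT}\le1$, this implies the guarantees in Theorems 2 and 4. ∎

**Corollary 2.** It may be assumed that $\alpha(\varepsilon)\ge0$. Run the algorithm on $M=\lceil k^{2\alpha(\varepsilon)+2p+8}\rceil$ independent samples in dimension $d=k$, and project its centers onto the unit ball.

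By Hoeffding's inequality and a $1/M$-net of the ball, with probability $1-o(1)$ the empirical and true costs of all $k$-tuples of centers in the ball differ by $O(k\sqrt{\log M/M})=o(k^{-2})$. The algorithm's additive error divided by $M$ is also $o(k^{-2})$. Thus, for large $k$, the output has cost at most

$$(1+\varepsilon)\mathrm{OPT}+k^{-2}\le\mathrm{OPT}+2\varepsilon$$

with probability at least $2/3$.

Since $2^B=e^\rho$ is constant, Theorem 2 with accuracy $2\varepsilon$ gives $2\alpha(\varepsilon)+2p+8\ge\gamma$. For $R=1$, Theorem 4 gives the same inequality with its larger exponent. Letting $\varepsilon\to0$ proves both claims. ∎
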